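# SHARP PROJECTION DIMENSION FOR POSITIVE GAUSSIAN RBF NETS AT A FIXED INPUT

Claude

*Autonomous unpublished manuscript*

A random projection layer makes a radial basis function (RBF) net cheaper to evaluate, but the known rules for choosing its size are only sufficient conditions. The aim of this paper is to find the size that a given net requires. We consider Gaussian RBF nets with $N$ positive weights, a fixed input and a normal random projection. The projected output may exceed $e^{\alpha}$ times the original one, or fall below $e^{-\alpha}$ times it, with probability at most $\delta$ each, where $\alpha\le1$ and $\delta\le1/4$. For every such net, the dimension from which on this guarantee holds is determined within a factor $1\pm\varepsilon$ and an additive term $O(\varepsilon^{-5}\ln(N/(\alpha\delta)))$. The answer is a quantile of an explicit Gaussian functional. At the price of a second additive term, it reduces to a closed formula in two moments of the centres. The worst net with a given output is also identified. Finally, examples show that nets with identical weights and distances can require dimensions of order $\alpha^{-1}$ or of order $\alpha^{-2}$.

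**Keywords:** radial basis functions, multivariate density estimation, dimension reduction, normal random projection, Gaussian comparison.

## 1. Introduction

RBF nets are a standard tool for estimating multivariate densities, and their evaluation cost grows with the dimension of the input. Skubalska-Rafajłowicz (2008) proposed to map the input and the centres to $\mathbb R^k$ by a normal random matrix first. Her Theorem 1 shows that the output at a fixed point $x$ keeps a small relative error $\alpha$, with probability $1-\delta$, when $k$ is of order

$$\alpha^{-2}A_{\max}^2\ln(2N/\delta). \tag{1}$$

Here $N$ is the number of neurons and $A_{\max}$ is the largest scaled squared distance from $x$ to a centre. The proof controls each distance separately. It therefore charges for neurons that contribute nothing, and it ignores the cancellation between the errors of different neurons.

We replace (1) by matching upper and lower estimates for each individual net. Throughout, the weights are positive, the input is fixed, the projection is normal, $\alpha\le1$ and $\delta\le1/4$. Let $k^*$ be the dimension from which on an overestimate and an underestimate by more than a factor $e^\alpha$ each have probability at most $\delta$. The results are the following.

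1. We define a number $K$, a quantile of a functional of an $N$-dimensional Gaussian vector. Then $k^*/K\to1$ whenever $K/\ln(N/(\alpha\delta))\to\infty$, uniformly over all nets and input dimensions (Theorem 1). This is the main result. Some logarithmic restriction is necessary.

2. Let $L=\ln(1/Y)$, where $Y$ is the output of the net with weights summing to one. Up to a factor $1\pm\varepsilon$ and an additive term of order $\varepsilon^{-5}[(L+\ln(e/\alpha))^2\ln(1/\delta)+\ln(N/(\alpha\delta))]$, the dimension $k^*$ equals
$$K_0=\frac{\left(z\|M\|+\sqrt{z^2\|M\|^2+2\alpha v}\right)^2}{2\alpha^2} \tag{2}$$
(Theorem 2). Here $z$ is a normal quantile, $\|M\|$ is the Frobenius norm of a weighted second moment matrix of the centres about $x$, and $v$ is a weighted fourth moment.

3. Among all nets with a given $L$, a single neuron is the worst for every nonnegative convex loss that vanishes at the exact output. Consequently, $k^*\le\lceil4L(L+\alpha)\alpha^{-2}\ln(2/\delta)\rceil$, and the constant 4 is optimal (Theorem 3). This bound does not contain $N$, and always $L\le A_{\max}$.

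**1.1. Remarks on earlier accuracy bounds.** The closest later result known to us is due to Lee *et al.* (2021). They preserve the maximum of a Gaussian kernel estimate, assumed to be at least $\rho$, in dimension $O(\alpha^{-2}\ln(N/\delta)\ln^2(1/(\alpha\rho)))$. Their proof discards distant centres. At a fixed input, the same argument replaces $A_{\max}$ in (1) by $L+\ln(e/\alpha)$, and we borrow this truncation in Theorem 2. Luo *et al.* (2023) extend their result to other kernels.

Backurs *et al.* (2024) show that $\alpha^{-2}$ dimensions, up to logarithms and independently of $N$, suffice for *additive* error $\alpha$. Recent work on fast evaluation (Wagner, 2026; Mahabadi *et al.*, 2026) also concerns additive error and uses other embeddings. For the length of one vector, the optimal leading constant is known (Burr *et al.*, 2018).

All these bounds describe a worst case, and all are at least quadratic in $1/\alpha$. We know of no earlier characterization of the required dimension for each net, even up to a constant factor.

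**1.2. Gaussian comparison methods.** We replace the centred Wishart matrix of the projection by a symmetric Gaussian matrix. In total variation this is possible only for $k\gg d^3$, where $d$ is the input dimension (Bubeck *et al.*, 2016). We therefore compare one functional only, by interpolation and integration by parts. This method is taken from Nourdin *et al.* (2014). See also Chernozhukov *et al.* (2015) and Koike (2019), who bound Kolmogorov distances between maxima.

Our task requires relative accuracy of quantiles, with no assumption on the covariance and with $k$ only logarithmic in $N$. To reach it, we apply the method to a homogeneous gauge of the net. The Hessian of this gauge is a sum of squares, and a theorem of Krahmer *et al.* (2014) controls all of these squares at once.

Section 2 describes the nets and their gauge. Section 3 contains the comparison of the two random matrices. The three theorems are stated and proved in Section 4, and Section 5 gives examples.

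## 2. RBF net models for density estimation

Consider centres $x_1,\dots,x_N\in\mathbb R^d$, widths $\sigma_i>0$ and weights $w_i>0$. Only ratios of outputs matter, so we assume $\sum_iw_i=1$. Fix an input $x$ and put

$$u_i=\frac{x-x_i}{\sqrt2\,\sigma_i},\qquad a_i=\|u_i\|^2,\qquad A_{\max}=\max_ia_i .$$

We exclude the trivial case $A_{\max}=0$. Let $S$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries. The two outputs and their ratio are

$$Y=\sum_iw_ie^{-a_i},\qquad Y^{\rm proj}=\sum_iw_ie^{-\|Su_i\|^2},\qquad R=Y^{\rm proj}/Y .$$

For $0<\alpha\le1$ and $0<\delta\le1/4$, define

$$P_+(k)=\Pr\{R>e^\alpha\},\qquad P_-(k)=\Pr\{R<e^{-\alpha}\}.$$

We call $k$ *admissible* if both probabilities are at most $\delta$. Let $k^*$ be the least positive integer such that every $k\ge k^*$ is admissible. Using $\ln(1+\alpha)$ in place of $\alpha$ yields guarantees of the form $1-\alpha\le R\le1+\alpha$.

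For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm. We write

$$L=-\ln Y,\quad p_i=\frac{w_ie^{-a_i}}{Y},\quad U_i=u_iu_i^T,\quad M=\sum_ip_iU_i,\quad v=\sum_ip_ia_i^2,\quad \Lambda=\ln\frac{N}{\alpha\delta}.$$

Thus $p_i$ is the share of neuron $i$ in the output.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\delta)$. Then $z>2/3$ and $c\ln(1/\delta)\le z^2\le2\ln(1/\delta)$.

**2.1. The gauge of a net.** We need slightly more generality. A *system* consists of a positive probability vector $p$, arbitrary symmetric $d\times d$ matrices $U_1,\dots,U_N$, not all zero, and a number $\alpha\in(0,1]$. Its *gauge* is the following function of a symmetric matrix $B$:

$$\kappa(B)=\inf\Big\{t>0:\ \sum_ip_ie^{\langle B,U_i\rangle/t}\le e^\alpha\Big\}.$$

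For a probability vector $q$ put $D(q)=\sum_iq_i\ln(q_i/p_i)$, and let

$$T=\{0\}\cup\Big\{\frac{\sum_iq_iU_i}{\alpha+D(q)}:\ q\text{ a probability vector}\Big\},\qquad b=\max_i\ln\frac1{p_i}.$$

**Lemma 1.** *Every system has the following properties.*

1. *$\kappa(B)=\max_{J\in T}\langle B,J\rangle$. For $t>0$, we have $\kappa(B)\le t$ if and only if $\sum_ip_ie^{\langle B,U_i\rangle/t}\le e^\alpha$.*

2. *The gauge is smooth where it is positive. At such a point put*
$$y_i=\frac{\langle B,U_i\rangle}{\kappa},\quad q_i=p_ie^{y_i-\alpha},\quad m=\sum_iq_iy_i,\quad J=\frac1m\sum_iq_iU_i,\quad V_i=U_i-y_iJ .$$
*Then $q$ is a probability vector, $m\ge\alpha$, $J\in T$, and*
$$\nabla\kappa=J,\qquad\nabla^2\kappa=\frac1{\kappa m}\sum_iq_i\,V_i\otimes V_i,\qquad\sum_iq_iy_i^2\le(4+b)\,m. \tag{3}$$

*Proof.* Part 1 follows from the Gibbs formula $\ln\sum_ip_ie^{y_i}=\max_q[\sum_iq_iy_i-D(q)]$. In particular, $\kappa$ is convex, continuous and positively homogeneous.

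If $\kappa(B)>0$, the defining inequality is an equality at $t=\kappa(B)$. Hence $\sum_iq_i=1$ and $m=\alpha+D(q)$. The derivative of the defining sum in $t$ is $-e^\alpha m/\kappa\ne0$, so the implicit function theorem gives smoothness.

We have $\nabla y_i=(U_i-y_i\nabla\kappa)/\kappa$. Differentiating $\sum_iq_i=1$ gives $\nabla\kappa=J$, that is, $\sum_iq_iV_i=0$. Differentiating this last identity gives the Hessian.

Finally, $s_i=y_i-\alpha=\ln(q_i/p_i)\le b$. For $s\le b$,
$$s^2\le(2+b)(s-1+e^{-s}).$$
This follows from $e^{-s}\ge1-s+s^2/2$ when $s\le0$, and from $e^{-s}\ge(2-s)/(2+s)$ when $s\ge0$. Averaging gives $\sum_iq_is_i^2\le(2+b)D(q)$. Therefore
$$\sum_iq_iy_i^2\le(2+b+2\alpha)D(q)+\alpha^2\le(4+b)m. \qquad\blacksquare$$

Let $H=(G+G^T)/2$, where $G$ is a $d\times d$ matrix with independent $N(0,1)$ entries. Thus $H$ is a standard Gaussian vector in the space of symmetric matrices. Define

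$$Q=\min\{t\ge0:\Pr\{\kappa(H)>t\}\le\delta\},\qquad K=2Q^2. \tag{4}$$

For a net, the variables $g_i=\langle H,U_i\rangle$ are centred Gaussian with covariances $(u_i^Tu_j)^2$, and $K$ is the least real $k>0$ with

$$\Pr\Big\{\sum_ip_ie^{\sqrt{2/k}\,g_i}>e^\alpha\Big\}\le\delta .$$

We use two classical facts about a $\rho$-Lipschitz function $f$ of a standard Gaussian vector (Ledoux, 2001):

- *Isoperimetry:* if $\Pr\{f\le t\}\ge\Phi(a)$, then $\Pr\{f\le t+\rho s\}\ge\Phi(a+s)$ for $s\ge0$.
- *Concentration:* $\mathrm Ee^{\lambda(f-\mathrm Ef)}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$.

The next lemma is a form of the dilation inequality of Landau and Shepp (1970).

**Lemma 2.** *For every system, $Q>0$, $\|J\|\le Q/z$ for all $J\in T$, and $\mathrm E\kappa(H)\le2Q$. Moreover,*

$$\Pr\{\kappa(H)>(1+\varepsilon)Q\}\le\bar\Phi((1+\varepsilon)z)\le\delta e^{-\varepsilon/2},\qquad\varepsilon>0, \tag{5}$$

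$$\Pr\{\kappa(H)>(1-\varepsilon)Q\}\ge\bar\Phi((1-\varepsilon)z)\ge\delta e^{\varepsilon/2},\qquad0<\varepsilon<1. \tag{6}$$

*Proof.* For $J\in T$ we have $\Pr\{\langle H,J\rangle>Q\}\le\delta$, so $z\|J\|\le Q$. Hence $Q>0$ and $\kappa$ is $(Q/z)$-Lipschitz.

Isoperimetry gives the first inequality in (5). If the first inequality in (6) failed, isoperimetry would give $\Pr\{\kappa(H)\le t\}\ge\Phi(z)$ for some $t<Q$, contrary to (4). The second inequalities hold because $-(\ln\bar\Phi)'\ge\sqrt{2/\pi}$ on $[0,\infty)$ and $z\sqrt{2/\pi}>1/2$. Integrating (5) gives $\mathrm E\kappa(H)\le(1+2\delta)Q$. ∎

## 3. Normal random projections

Put $W=\sqrt{k/2}\,(I-S^TS)$. For a net,

$$R=\sum_ip_ie^{\sqrt{2/k}\,\langle W,U_i\rangle},\qquad\text{so}\qquad P_+(k)=\Pr\{\kappa(W)>\sqrt{k/2}\}. \tag{7}$$

We need two properties of $S$. The first is the identity

$$\mathrm E[\langle W,V\rangle f(W)]=\mathrm E\langle SV,S\nabla f(W)\rangle, \tag{8}$$

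valid for symmetric $V$ and for $f\in C^1$ with bounded gradient. Indeed, Gaussian integration by parts gives
$$\mathrm E[(\langle S,SV\rangle-\operatorname{tr}V)f]=k^{-1}\mathrm E\langle SV,\nabla_Sf\rangle,$$
and $\nabla_Sf=-\sqrt{2k}\,S\nabla f(W)$.

The second property rests on Theorem 3.1 of Krahmer *et al.* (2014), which we use in the following form. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_o$. Let $\gamma$ be its Talagrand $\gamma_2$-functional for the operator norm, and let $\zeta$ be a standard Gaussian vector. Then, for $s\ge1$, with probability at least $1-2e^{-s}$,

$$\sup_{A\in\mathcal A}\big|\|A\zeta\|^2-\|A\|^2\big|\le C\big[(\gamma+\sqrt s\,d_o)(\gamma+d_F)+s\,d_o^2\big]. \tag{9}$$

We also use the majorizing measure theorem (Talagrand, 2014): $\gamma_2(\mathcal D,\|\cdot\|)\le C\,\mathrm E\sup_{V\in\mathcal D}\langle H,V\rangle$ for every bounded set $\mathcal D$ of symmetric matrices.

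**Lemma 3.** *Consider any system. Let $1\le s\le k$ and $\theta=C_0\sqrt{s/k}$, where $C_0$ is a suitable absolute constant. With probability at least $1-2Ne^{-s}$,*

$$\big|\|SV\|^2-\|V\|^2\big|\le\theta\big(\|V\|^2+y^2Q^2/s\big) \tag{10}$$

*simultaneously for all $V=tU_i+yJ$ with $i\le N$, $J\in T$ and $t,y\in\mathbb R$.*

*Proof.* We use the usual localization argument for convex sets. Fix $i$ and put $r=Q/\sqrt s$. Let $\mathcal D$ be the intersection of $\mathbb RU_i+\operatorname{conv}T$ with the ball of radius $r$ about $0$. Let $\Pi$ be the orthogonal projection onto the complement of $U_i$. For $V\in\mathcal D$,
$$\langle H,V\rangle\le r\|H-\Pi H\|+\kappa(\Pi H).$$
By Jensen's inequality and Lemma 2, $\mathrm E\sup_{\mathcal D}\langle H,V\rangle\le r+2Q\le3r\sqrt s$.

Apply (9) to the matrices $k^{-1/2}I_k\otimes V$, $V\in\mathcal D$, with $\zeta$ formed from the rows of $\sqrt k\,S$. Here $d_F=r$, $d_o=r/\sqrt k$ and $\gamma\le Cr\sqrt{s/k}$. Hence, with probability at least $1-2e^{-s}$, the left-hand side of (10) is at most $\theta r^2$ on $\mathcal D$.

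The convex set $\mathbb RU_i+\operatorname{conv}T$ contains $0$, so its elements of norm greater than $r$ can be scaled into $\mathcal D$. This gives the bound $\theta\max\{r^2,\|V\|^2\}$ on the whole set, which proves (10) for $y=1$. Homogeneity covers $y\ne0$, and continuity covers $y=0$. A union bound over $i$ completes the proof. ∎

**3.1. Preservation of quantiles of the gauge.** The following result is the core of the paper.

**Proposition 1.** *For every system, every $0<\varepsilon<1$ and every $k\ge C\varepsilon^{-5}\Lambda$,*

$$\Pr\{\kappa(W)>(1+\varepsilon)Q\}\le\delta<\Pr\{\kappa(W)>(1-\varepsilon)Q\}.$$

*Proof.* It suffices to take $\varepsilon<1/10$ and to prove the claim with the factors $1\pm10\varepsilon$. Put $\Gamma=\ln(N/(\alpha\delta\varepsilon))$. In Steps 1–4 we assume that

$$b\le2\Gamma/\varepsilon. \tag{11}$$

Step 5 removes this assumption.

*Step 1: Parameters.* Let $s=C_1\Gamma$, where $C_1\ge3$ is an absolute constant fixed in Step 4. Then $4+b\le s/\varepsilon$. Let $\theta$ be as in Lemma 3, and let $\mathcal E$ be the event of that lemma. We have $\Gamma\le2\Lambda\ln(1/\varepsilon)$ and $\ln^3(1/\varepsilon)\le C/\varepsilon$. Hence, for any prescribed absolute $c_1\in(0,1)$, a large enough constant in the assumption on $k$ ensures that $s\le k$ and

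$$\theta\le c_1\varepsilon^2/\ln(1/\varepsilon). \tag{12}$$

Let $n=\lceil\ln(1/(\varepsilon\delta))\rceil$. Then $3\le n\le2\Gamma$ and $n\le Cz^2\ln(1/\varepsilon)$. Let $h$ be the distribution function with density
$$h'(y)=(2n+1)\binom{2n}{n}\,y^n(1-y)^n,\qquad0\le y\le1 .$$
It is of class $C^2$ on $\mathbb R$, and

$$h'+|h''|\le Cn^2,\qquad|h''|\le12nh'+Ce^{-n}. \tag{13}$$

For the second bound, note that $|h''|\le12nh'$ where $y(1-y)\ge1/12$. Elsewhere $|h''|\le n(2n+1)4^n12^{1-n}\le Ce^{-n}$.

*Step 2: Interpolation.* Take $H$ independent of $S$. Fix a sign $\omega=\pm1$, and put

$$\lambda=\sqrt{1+\omega\theta},\qquad Z_t=\sqrt t\,W+\lambda\sqrt{1-t}\,H,\qquad\psi(t)=\mathrm E\,h\Big(\frac{\kappa(Z_t)-Q}{\varepsilon Q}-\omega(3+t)\Big)$$

for $0\le t\le1$. The derivatives of $h$ vanish here unless $\kappa(Z_t)\ge Q/2$. By (3), the integrand is therefore a $C^2$ function of $Z_t$ with bounded first and second derivatives. The function $\psi$ is continuous on $[0,1]$.

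For $0<t<1$ we differentiate, and expand $W$ and $H$ in an orthonormal basis. We apply (8) to $W$ and ordinary Gaussian integration by parts to $H$. Each term $V\otimes V$ of the Hessian then contributes $\Delta(V)/2$, where
$$\Delta(V)=\|SV\|^2-\lambda^2\|V\|^2 .$$
With the quantities of Lemma 1 evaluated at $Z_t$, we obtain

$$\psi'(t)=-\omega\,\mathrm Eh'+\mathrm E\,\Xi,\qquad\Xi=\frac{h''\,\Delta(J)}{2\varepsilon^2Q^2}+\frac{h'}{2\varepsilon Q\kappa m}\sum_iq_i\Delta(V_i). \tag{14}$$

Here $\Xi=0$ when $\kappa<Q/2$.

*Step 3: The event $\mathcal E$.* On $\mathcal E$, inequality (10) and the choice of $\lambda$ give
$$\omega\Delta(V_i)\le\theta y_i^2Q^2/s .$$
Since $\|J\|\le Q/z$ and $s\ge z^2/2$, we also have
$$|\Delta(J)|\le\theta(2\|J\|^2+Q^2/s)\le4\theta Q^2/z^2 .$$
By (3) and (13), on $\mathcal E$,

$$\omega\,\Xi\le\frac{2\theta}{\varepsilon^2z^2}\big(12nh'+Ce^{-n}\big)+\frac{\theta(4+b)}{\varepsilon s}\,h'\le h'+\frac{\varepsilon\delta}8. \tag{15}$$

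The last inequality uses $4+b\le s/\varepsilon$, $n\le Cz^2\ln(1/\varepsilon)$, $e^{-n}\le\varepsilon\delta$ and (12), with $c_1$ small enough.

*Step 4: The complement of $\mathcal E$.* The matrix $U_i/(\alpha+\ln(1/p_i))$ belongs to $T$, so $\|U_i\|\le2(1+b)Q$. Put
$$X=\sum_i(\|SU_i\|^2+2\|U_i\|^2).$$
Then $(\mathrm EX^2)^{1/2}\le CN(1+b)^2Q^2$.

Since $m\ge\alpha$, convexity gives $\|SJ\|^2+2\|J\|^2\le X/\alpha^2$. Hence $|\Delta(J)|\le X/\alpha^2$ and $|\Delta(V_i)|\le2X+2y_i^2X/\alpha^2$. By (3) and (13),
$$|\Xi|\le Cn^2(1+b)X/(\varepsilon\alpha Q)^2 .$$
The Cauchy–Schwarz inequality and (11) now yield

$$\mathrm E\big[|\Xi|\mathbf 1_{\mathcal E^c}\big]\le\frac{Cn^2(1+b)^3N}{\varepsilon^2\alpha^2}\,(2Ne^{-s})^{1/2}\le C\Gamma^5e^{5\Gamma-s/2}\le\frac{\varepsilon\delta}8,$$

provided that $C_1$ is large enough. Here we used $\varepsilon\delta\ge e^{-\Gamma}$. Together with (14) and (15), this shows that $\omega\psi'(t)\le\varepsilon\delta/4$.

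Take $\omega=1$. Since $\lambda\le1+\varepsilon$, (5) gives

$$\Pr\{\kappa(W)>(1+5\varepsilon)Q\}\le\psi(1)\le\Pr\{\lambda\kappa(H)>(1+3\varepsilon)Q\}+\frac{\varepsilon\delta}4\le\delta e^{-\varepsilon/2}+\frac{\varepsilon\delta}4\le\delta. \tag{16}$$

Take $\omega=-1$. Since $\lambda\ge1-\varepsilon$, (6) gives

$$\Pr\{\kappa(W)>(1-4\varepsilon)Q\}\ge\psi(1)\ge\Pr\{\lambda\kappa(H)>(1-2\varepsilon)Q\}-\frac{\varepsilon\delta}4\ge\delta e^{\varepsilon/2}-\frac{\varepsilon\delta}4>\delta. \tag{17}$$

*Step 5: Very small shares.* Let the system be arbitrary, and let $\mathcal I=\{i:p_i<e^{-\Gamma/\varepsilon}\}$. For $i\in\mathcal I$ define $\nu_i\in(0,1)$ by $p_i^{\nu_i}=e^{-\Gamma/\varepsilon}$. For other $i$ put $\nu_i=1$. The sum $\Sigma=\sum_ip_i^{\nu_i}$ lies in $[1,1+\alpha\delta\varepsilon]$. Define a new system by

$$\tilde p_i=p_i^{\nu_i}/\Sigma,\qquad\tilde U_i=\nu_iU_i,\qquad\tilde\alpha=\alpha-\ln\Sigma\in[\alpha/2,\alpha].$$

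It satisfies (11), and $\tilde\Lambda\le2\Lambda$. So (16) and (17) hold for its gauge $\tilde\kappa$ and its quantile $\tilde Q$.

Write $f_i(B)=p_ie^{\langle B,U_i\rangle}$. Then $\kappa(B)\le1$ means that $\sum_if_i(B)\le e^\alpha$, and $\tilde\kappa(B)\le1$ means that $\sum_if_i(B)^{\nu_i}\le e^\alpha$. Suppose that one of these two conditions holds, and put $B'=(1-\varepsilon)B$. By Hölder's inequality,
$$\sum_{i\notin\mathcal I}f_i(B')\le e^{(1-\varepsilon)\alpha}\le e^\alpha-\varepsilon\alpha .$$
For $i\in\mathcal I$, either condition gives $f_i(B)^{\nu_i}\le e$. Therefore
$$f_i(B')^{\nu_i}=p_i^{\varepsilon\nu_i}f_i(B)^{(1-\varepsilon)\nu_i}\le e^{1-\Gamma}\le\varepsilon\alpha/N .$$
This number is less than one, so it bounds $f_i(B')$ as well. Thus both conditions hold at $B'$.

By homogeneity, $(1-\varepsilon)\kappa\le\tilde\kappa\le\kappa/(1-\varepsilon)$, and the same inequalities relate $Q$ and $\tilde Q$. It remains to note that $(1+5\varepsilon)(1-\varepsilon)^{-2}\le1+10\varepsilon$ and $(1-4\varepsilon)(1-\varepsilon)^2\ge1-10\varepsilon$. ∎

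## 4. RBF nets with input dimension reduced to the threshold

We return to the nets of Section 2, with positive weights, a fixed input, $0<\alpha\le1$ and $0<\delta\le1/4$. Recall that $K$ is given by (4) and that $\Lambda=\ln(N/(\alpha\delta))$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every net, every $0<\varepsilon<1$ and every integer $k\ge C\varepsilon^{-5}\Lambda$.*

1. *If $k\ge(1+\varepsilon)K$, then each of the inequalities $e^{-\alpha}Y\le Y^{\rm proj}$ and $Y^{\rm proj}\le e^\alpha Y$ holds with probability at least $1-\delta$.*

2. *If $k\le(1-\varepsilon)K$, then $Y^{\rm proj}>e^\alpha Y$ with probability greater than $\delta$.*

*Consequently,*

$$|k^*-K|\le\varepsilon K+C\varepsilon^{-5}\Lambda+1. \tag{18}$$

*Proof.* In Part 1 we have $\sqrt{k/2}\ge(1+\varepsilon/3)Q$, and in Part 2 we have $\sqrt{k/2}\le(1-\varepsilon/3)Q$. Both claims about $P_+$ follow from (7) and Proposition 1.

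For $P_-$, Jensen's inequality gives $\ln R\ge\sqrt{2/k}\,\langle W,M\rangle$. Consider the system with the single matrix $-M$, which is nonzero. Its gauge is
$$\kappa'(B)=\max\{0,-\langle B,M\rangle\}/\alpha,$$
so $P_-(k)\le\Pr\{\kappa'(W)>\sqrt{k/2}\}$. Its quantile is $z\|M\|/\alpha$. This is at most $Q$ by Lemma 2, because $M/\alpha\in T$. Proposition 1, applied to this system, gives $P_-(k)\le\delta$.

Part 1 gives the upper estimate in (18). For the lower one, apply Part 2 to $k=\lfloor(1-\varepsilon)K\rfloor$. If this integer is less than $C\varepsilon^{-5}\Lambda$, the lower estimate is trivial. ∎

**Remark 1.** One may require both inequalities to hold jointly with probability $1-\delta$. The corresponding threshold lies between $k^*(\delta)$ and $k^*(\delta/2)$. Since $\bar\Phi(z+1/z)\le\delta/e$, inequality (5) gives $K(\delta/2)\le(1+z^{-2})^2K(\delta)$. Hence Theorem 1 also determines the joint threshold, up to a further bounded factor that tends to one as $\delta\to0$.

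The next result evaluates $K$.

**Theorem 2.** *Let $K_0$ be given by (2), and let $A_0=\min\{A_{\max},\,L+\ln(e/\alpha)\}$. For every net and every $0<\varepsilon<1$, both $|K-K_0|$ and $|k^*-K_0|$ are at most*

$$\varepsilon K_0+C\varepsilon^{-5}\big(A_0^2\ln(1/\delta)+\Lambda\big).$$

*Proof.* By (18), it suffices to treat $K$. We may assume that $\varepsilon$ is less than a small absolute constant, and prove the bound with $C\varepsilon K_0$ in place of $\varepsilon K_0$. Note that $K_0=2t_0^2$, where $t_0>0$ solves

$$\frac{z\|M\|}{t_0}+\frac{v}{2t_0^2}=\alpha. \tag{19}$$

Define $t_1>0$ by $t_1^2=C_2\varepsilon^{-5}(A_0^2z^2+\Lambda)$, with $C_2$ large. Fix any $t\ge\max\{t_0/2,t_1\}$. Then $v/(2t^2)\le4\alpha$ and $\|M\|/\alpha\le2t/z$.

Put
$$A_1=\min\{A_{\max},\,2L+2\ln(1/(\varepsilon\alpha))\}\le2A_0\ln(1/\varepsilon).$$
Call neuron $i$ *far* if $a_i>A_1$, and *near* otherwise. Then

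$$\sum_{\rm far}p_ie^{a_i/2}=e^L\sum_{\rm far}w_ie^{-a_i/2}\le\varepsilon\alpha. \tag{20}$$

Let $y_i=\langle H,U_i\rangle/t$ and $\phi(y)=e^y-1-y$. The variable $g=\langle H,M\rangle/\|M\|$ is standard normal, and

$$\sum_ip_ie^{y_i}=1+\frac{\|M\|g}t+F_1+F_2,\qquad F_1=\sum_{\rm near}p_i\phi(y_i),\quad F_2=\sum_{\rm far}p_i\phi(y_i).$$

*Far neurons.* Outside an event of probability at most $2Ne^{-t^2/8}\le\varepsilon\delta/8$, we have $|y_i|\le a_i/2$ for all $i$. Then $0\le F_2\le\varepsilon\alpha$ by (20). Since $t\ge2$, (20) also gives $\sum_{\rm far}p_ia_i^2/(2t^2)\le\varepsilon\alpha$.

*Near neurons.* We have $\mathrm EF_1=\sum_{\rm near}p_i(e^{a_i^2/(2t^2)}-1)$ and $A_1^2/t^2\le\varepsilon$. Therefore
$$|\mathrm EF_1-v/(2t^2)|\le4\varepsilon\alpha .$$

Next we show that $\ln(F_1+\alpha)$ is a Lipschitz function of $H$. Let $B$ be symmetric with $\|B\|=1$, and put $\beta_i=u_i^TBu_i$. Then $|\beta_i|\le A_1$ for near neurons, and
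$$\sum_ip_i|\beta_i|\le\langle(B^2)^{1/2},M\rangle\le\|M\|.$$
We also have $|e^y-1|\le\phi(y)+\sqrt{2\phi(y)}$, because $\phi(y)\ge y^2/2$ for $y\ge0$ and $\phi(y)\ge(1-e^y)^2/2$ for $y\le0$. By the Cauchy–Schwarz inequality,

$$|\partial_BF_1|\le\frac{A_1F_1+\sqrt{2F_1A_1\|M\|}}t\le\rho\,(F_1+\alpha),\qquad\rho=\frac{A_1}t+\sqrt{\frac{2A_1}{zt}} .$$

Thus $f=\ln(F_1+\alpha)$ is $\rho$-Lipschitz. By concentration,
$$0\le\ln\mathrm Ee^f-\mathrm Ef\le\rho^2/2,\qquad\Pr\{|f-\mathrm Ef|>\varepsilon\}\le2e^{-\varepsilon^2/(2\rho^2)} .$$
The choice of $t_1$ gives $\rho^2z^2\le CC_2^{-1/2}\varepsilon^{5/2}\ln(1/\varepsilon)$. For large $C_2$ it follows that $\rho^2/2\le\varepsilon$ and that the last probability is at most $\varepsilon\delta/8$. Outside this event, $|F_1-\mathrm EF_1|\le C\varepsilon\alpha$.

We have shown that, outside an event of probability at most $\varepsilon\delta/4$,

$$\Big|\sum_ip_ie^{y_i}-1-\frac{\|M\|g}t-\frac v{2t^2}\Big|\le C_3\varepsilon\alpha, \tag{21}$$

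where $C_3$ is absolute. Put $C_4=2C_3+3$ and assume that $C_4\varepsilon\le1/2$.

*Upper estimate.* Take $t=\max\{(1+C_4\varepsilon)t_0,t_1\}$. If (21) holds and $g\le(1+\varepsilon)z$, then (19) gives
$$\sum_ip_ie^{y_i}\le1+\frac{1+\varepsilon}{1+C_4\varepsilon}\,\alpha+C_3\varepsilon\alpha\le1+\alpha\le e^\alpha .$$
By (5), the exceptional probability is at most $\delta e^{-\varepsilon/2}+\varepsilon\delta/4\le\delta$. Hence $Q\le t$.

*Lower estimate.* Suppose that $t_0\ge2t_1$, and take $t=(1-C_4\varepsilon)t_0$. By (20), $\|M\|\le\sqrt v\le A_1+3$. Then (19) and $t_0\ge t_1$ force $\alpha\le\varepsilon$, so that $e^\alpha\le1+(1+\varepsilon)\alpha$. If (21) holds and $g>(1-\varepsilon)z$, then
$$\sum_ip_ie^{y_i}\ge1+\frac{1-\varepsilon}{1-C_4\varepsilon}\,\alpha-C_3\varepsilon\alpha>e^\alpha .$$
By (6), this has probability at least $\delta e^{\varepsilon/2}-\varepsilon\delta/4>\delta$. Hence $Q>t$.

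Whether or not $t_0\ge2t_1$, we conclude that $|Q^2-t_0^2|\le C\varepsilon t_0^2+Ct_1^2$. ∎

The two terms in (19) have different origins. The first is a fluctuation, and it is small when the centres are spread over many directions. The second is an upward bias caused by the convexity of the exponential function, and it does not depend on the directions.

The last theorem applies when only the output level of the net is known. It holds for every $k$ and contains no unspecified constant.

**Theorem 3.** *Let $k\ge1$, and let $k\xi$ have the $\chi^2_k$ distribution. Every net has the following properties.*

1. *For every convex function $\ell:(0,\infty)\to[0,\infty)$ with $\ell(1)=0$,*
$$\mathrm E\,\ell(R)\le\mathrm E\,\ell\big(e^{L(1-\xi)}\big).$$
*Equality holds for a single neuron.*

2. *Each of $P_+(k)$ and $P_-(k)$ is at most $2\exp\big(-k\alpha^2/(4L(L+\alpha))\big)$. Hence $k$ is admissible whenever*
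$$k\ge\frac{4L(L+\alpha)}{\alpha^2}\ln\frac2\delta .$$

*Proof.* We have $R=\sum_ip_ie^{a_i(1-\xi_i)}$, where each $\xi_i$ has the law of $\xi$. Among sums with given marginals, the comonotone sum is the largest in the convex order (Meilijson and Nádas, 1979; Dhaene *et al.*, 2002). That is, for bounded nonincreasing $f_i$ and convex $\ell$,
$$\mathrm E\,\ell\Big(\sum_if_i(\xi_i)\Big)\le\mathrm E\,\ell\Big(\sum_if_i(\xi)\Big).$$
Therefore $\mathrm E\ell(R)\le\mathrm E\ell(r(1-\xi))$, where $r(y)=\sum_ip_ie^{a_iy}$.

The function $\ln r$ is convex and increasing, with $\ln r(0)=0$ and $\ln r(1)=L$. So, for every $y\le1$, the number $r(y)$ lies between $1$ and $e^{Ly}$. Since $\ell$ is monotone on each side of $1$, Part 1 follows.

For real $n\ge1$ or $n<0$, apply Part 1 to $\ell(y)=\max\{y^n-1,0\}$. This gives
$$\mathrm ER^n\le1+\mathrm Ee^{nL(1-\xi)}\le2\,\mathrm Ee^{nL(1-\xi)} .$$
For $n\ge1$, the last expectation equals $e^{nL}(1+2nL/k)^{-k/2}\le e^{n^2L^2/k}$. Markov's inequality with $n=k\alpha/(2L^2)$ gives $P_+\le2e^{-k\alpha^2/(4L^2)}$. If this $n$ is less than one, the bound exceeds one and is trivially true.

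Optimizing over $n<0$ gives, with $\tau=\alpha/L$,
$$P_-\le2e^{-k(\tau-\ln(1+\tau))/2}\le2e^{-k\tau^2/(4(1+\tau))}. \qquad\blacksquare$$

## 5. Examples of RBF nets with random projections

Below, $e_1,e_2,\dots$ are orthonormal vectors.

**Example 1 (coinciding centres).** Let $u_i=\sqrt a\,e_1$ for all $i$. Then $L=A_{\max}=a$ and $K=2z^2a^2/\alpha^2$. Since $z^2\sim2\ln(1/\delta)$ as $\delta\to0$, Theorem 1 shows that the constant 4 in Theorem 3 cannot be decreased. The same example, with $N=1$, shows that Part 2 of Theorem 1 in (Skubalska-Rafajłowicz, 2008) needs the factor 4 that is present in its Part 1.

**Example 2 (orthogonal centres).** Let $u_i=\sqrt a\,e_i$ and $w_i=1/N$. Then $\|M\|=a/\sqrt N$ and $v=a^2$. Fix $a$ and $\delta$, take $d=N=\lceil\alpha^{-2}\rceil$, and let $\alpha\to0$. Theorem 2 gives

$$k^*\sim a^2/\alpha .$$

The net of Example 1 with the same $N$ and weights has the same distances and the same output, but it requires $k^*\sim2z^2a^2/\alpha^2$. Thus no rule based only on weights and distances has the right order for all nets. For both nets, (1) and its truncated version ask for order $\alpha^{-2}\ln(1/\alpha)$.

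**Example 3 (the logarithmic term).** Let $N\ge2$. Place one centre at $x$ with weight $e^{-\alpha}$. Give the other centres equal weights and $u_i=\sqrt a\,e_i$. Both outputs lie in $[e^{-\alpha},1]$, so $k^*=1$.

As $a\to\infty$, the matrices $U_i/(\alpha+\ln(1/p_i))\in T$ tend to $e_ie_i^T$. For large $a$, the gauge $\kappa(H)$ is therefore at least half the maximum of $N-1$ independent standard normal variables. Hence $K\ge c\ln(N/\delta)$, and an additive term of at least this order is unavoidable in (18).

**Example 4 (limits of the closed formula).** Let $N=2$, $u_1=0$ and $a_2=a=1/\alpha$, and choose the weights so that $p_2=\alpha^2$. For fixed $\delta$ and $\alpha\to0$,

$$k^*\sim K=\frac{2z^2a^2}{\ln^2\big(1+(e^\alpha-1)/\alpha^2\big)},\qquad K_0\sim\alpha a^2 .$$

Here $K_0/k^*\to0$. So the term with $A_0$ cannot be omitted from Theorem 2, while Theorem 1 still gives the correct answer.

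## 6. Conclusions

For a Gaussian RBF net with positive weights and a fixed input, the required size of a normal projection layer is $K$, up to a factor $1\pm\varepsilon$ and a logarithmic additive term (Theorem 1). Formula (2) evaluates this size whenever it dominates the additive term of Theorem 2. If only the output level is known, Theorem 3 gives a sufficient size with the optimal leading constant.

We do not claim that the power $\varepsilon^{-5}$ or the term $\ln(1/\alpha)$ in $\Lambda$ is optimal. Signed weights, other distributions of the projection matrix, and guarantees that hold for all inputs simultaneously are not covered by these results.
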